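# Limits of Model Selection for Varying Coefficient Models with Hierarchical Structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far selection consistency extends in a varying coefficient model with $d$ predictors, of which $s$ are active, when an interaction is present exactly if both main effects are. The coefficients and their second derivatives are bounded. The predictors and errors are Gaussian and independent of a uniform index, and the unknown covariance is well conditioned with bounded absolute row sums. For known $s\le d/2$, $d\to\infty$ and $\log d\le n^{1/5}$, we find the smallest coefficient norm that permits exact selection, up to constants. This threshold has three regimes and is not monotone in $s$. At a fixed signal level, order $s^{3/2}\sqrt{\log d}$ observations are necessary and sufficient. Hence, a model with nearly $n^{4/3}$ nonzero coefficient functions can be selected, although even an oracle cannot estimate them consistently. The selector uses exhaustive search in general and takes polynomial time if $d=O(s)$. Under strong heredity alone, uniformly consistent selection at a fixed signal level is already impossible for $s\ge\sqrt n$.

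**Keywords:** varying coefficient model; hierarchical structure; variable selection; minimax lower bound; diverging dimension

## 1. Introduction

With pairwise interactions, the varying coefficient (VC) model [1] takes the form

$$Y=\sum_{j=1}^dX_j\beta_j(U)+\sum_{1\le j<k\le d}X_jX_k\phi_{jk}(U)+\varepsilon, \tag{1}$$

where $\beta_j$ and $\phi_{jk}$ are smooth functions of an index $U$. Li, Li and Feng [2] studied selection consistency and the oracle property of a kernel group Lasso for this model. They kept $d$ fixed and left diverging dimension for future work. Their initial estimator inverts a matrix that is singular once $d(d+1)/2>n$.

Two versions of hierarchy appear in [2]. The formal definition requires an interaction to be present *if and only if* both main effects are present. We call this *two-way hierarchy*. The simulations impose only the "only if" part, which is the usual strong heredity. Under two-way hierarchy, $s$ active predictors produce $s(s+1)/2$ nonzero functions, but a single set of size $s$ determines the model. Selection might therefore remain possible after estimation has broken down.

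Several related problems have been studied. Klopp and Pensky [3] derived minimax estimation rates for sparse VC models; She et al. [4] and Ye and Yang [5] did so for linear models with heredity; and Hao et al. [6] proved selection consistency for sparse quadratic regression. These guarantees concern models with fewer nonzero coefficients than observations. On the other hand, signal strength in linear regression with known covariance can be estimated from far fewer observations than the coefficients require [7,8]. Beretta et al. [9] showed that approximate feature selection for Boolean functions of $s$ variables also takes fewer samples than learning the function.

The closest work is that of Butucea and Gayraud [10], who detect a submatrix of smooth signals in a Gaussian sequence model. For an $s\times s$ submatrix and smoothness two, their scan statistic has the boundary $\{\log(d/s)/(n^2s)\}^{2/9}$, which improves as $s$ grows. Each signal is observed separately in their model. In model (1), all functions enter one response, and the part of the regression that cannot be fitted hides the rest. We are not aware of an earlier selection threshold for (1) that accounts for this effect.

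Under the Gaussian design and growth Conditions C1–C4 below, we show that the selection threshold for two-way hierarchy is

$$r_n=\left(\frac{v^2\log d}{n^2s}\right)^{2/9},\qquad v=1+s^2\min\left\{1,\left(\frac{s^2}{n}\right)^4\right\}. \tag{2}$$

Firstly, no method is uniformly consistent when the coefficient norms may be as small as $cr_n$. Secondly, an explicit selector succeeds above $Cr_n$ without knowing the covariance. For fixed signals, it works up to $s\asymp(n^2/\log d)^{1/3}$. Thirdly, both oracle estimation and selection under strong heredity alone fail beyond $s\asymp\sqrt n$. When $v\asymp1$, formula (2) agrees with the scan boundary of [10], apart from the argument of the logarithm. The factor $v$ creates two further regimes, in which the threshold increases with $s$.

Section 2 defines the model classes and the selector. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

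## 2. Modeling and Selection

We observe $n$ independent copies of $(X,U,Y)$ from (1). Write $\|\cdot\|$ for the $L_2[0,1]$ norm. Write $|\cdot|$ for the Euclidean norm of a vector, matrix or array, and for the size of a set. Put $\phi_{kj}=\phi_{jk}$ and

$$\mathcal M=\{j:\|\beta_j\|>0\},\quad \mathcal I=\{(j,k):j<k,\ \|\phi_{jk}\|>0\},\quad \rho_j^2=\|\beta_j\|^2+\sum_{k\ne j}\|\phi_{jk}\|^2 .$$

Thus, $\rho_j$ is the population version of the group norm penalized in [2]. All models considered have $|\mathcal M|=s$, and $(j,k)\in\mathcal I$ implies $j,k\in\mathcal M$. For $0<r\le1/2$, define three classes.

- $\Theta_1(r)$: every nonzero coefficient function has norm at least $r$.
- $\Theta_2(r)$: the model belongs to $\Theta_1(r)$, and $\mathcal I$ contains all pairs from $\mathcal M$.
- $\Theta_g(r)$: $\rho_j^2\ge sr^2$ for every $j\in\mathcal M$.

The two-way class $\Theta_2(r)$ is contained in both of the others.

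The selector first removes as much of the regression as can be fitted. It then tests whether an omitted set of predictors still affects the residual. Set

$$m=\lceil r_n^{-1/2}\rceil,\qquad \eta=\frac{\sqrt{ms\log d}}{n},\qquad m_1=\left\lfloor\min\{n^{1/5},c_0n/s^2\}\right\rfloor .$$

The constants $c_0,C_1,C_2,C_3$ are fixed in Lemmas A3 and A4. Split the sample into six parts of size $N=\lfloor n/6\rfloor$.

**(1) Pilot fit.** Divide $[0,1]$ into $m_1$ equal intervals. For a candidate set $S$, use part 1 to fit all main effects and interactions within $S$ by least squares, with coefficients linear in $u$ on each interval. Call the fit $\widehat f_S$. The set $S$ is *admissible* if the mean squared residual on every interval is at most $C_1v$. If $m_1=0$, put $\widehat f_S=0$ and call every set admissible.

**(2) Test statistic.** Let $A$ be disjoint from $S$, and put $H=S\cup A$. Use part 2 to regress $X_A$ on $X_S$ by least squares, with coefficient matrix $\widehat\Gamma$. Define

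$$F(x)=(x_A-\widehat\Gamma^\top x_S)(1,x_H^\top),\qquad w=\tanh\frac{Y-\widehat f_S(X,U)}{\lambda},\qquad\lambda=\sqrt{12C_2v}.$$

Let $I_1,\dots,I_m$ be equal intervals partitioning $[0,1]$, and let $e(u)=\sqrt m\,(1\{u\in I_t\})_{t\le m}$. Compute

$$\widehat\theta=\frac1N\sum_{i=1}^Nw_i\,e(U_i)\otimes\{F(X_i)-F(X_i')\},$$

where $(X_i,U_i,Y_i)$ comes from part 3 and $X_i'$ from part 4. Compute $\widehat\theta'$ in the same way from parts 5 and 6, and set $T(S,A)=\langle\widehat\theta,\widehat\theta'\rangle$.

**(3) Selection.** Let $\widehat{\mathcal M}$ be the first admissible set $S$ of size $s$, in any fixed order, such that

$$T(S,A)\le C_3|A|\eta\quad\text{for all }A\subset S^c\text{ with }1\le|A|\le s. \tag{3}$$

If there is none, return the empty set. Let $\widehat{\mathcal I}$ consist of all pairs from $\widehat{\mathcal M}$.

When $d=O(s)$, the search can be avoided. With $S_j=\{1,\dots,d\}\setminus\{j\}$, the selector

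$$\widetilde{\mathcal M}=\{j:\ S_j\text{ is not admissible, or }T(S_j,\{j\})>C_3\eta\} \tag{4}$$

takes polynomial time.

## 3. Theoretical Properties

The following conditions are imposed on all three classes.

**C1.** $U\sim\mathrm{Uniform}[0,1]$, $X\sim N(0,\Sigma)$ and $\varepsilon\sim N(0,1)$ are independent.

**C2.** For a fixed known $\kappa\ge2$, we have $\lambda_{\min}(\Sigma)\ge1/\kappa$ and $\max_j\sum_k|\Sigma_{jk}|\le\kappa$. Otherwise, $\Sigma$ is unknown.

**C3.** Every coefficient function $g$ is twice continuously differentiable, with $\sup|g|\le1$ and $\sup|g''|\le1$.

**C4.** The size $s$ is known, $2\le s\le d/2$, $\log d\le n^{1/5}$, and $d\to\infty$ as $n\to\infty$.

**Theorem 1.** *Under C1–C4, there is an absolute constant $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\widehat{\mathcal M}}\ \sup_{\Theta}P(\widehat{\mathcal M}\ne\mathcal M)\ge\frac12$$

*in each of the following cases:*

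1. *$\Theta=\Theta_2(r)$ and $0<r\le\min\{cr_n,1/2\}$;*
2. *$\Theta=\Theta_1(r)$ and $0<r\le\min\{cs^{2/9}r_n,1/2\}$.*

*The infimum is over all selectors, and the bound holds even if $\Sigma=I$ is known.*

The first bound is attained, even over the larger class $\Theta_g(r)$.

**Theorem 2.** *Under C1–C4, there is $C=C(\kappa)$ such that, if $Cr_n\le r\le1/2$, the selector of Section 2 satisfies*

$$\sup_{\Theta_g(r)}P(\widehat{\mathcal M}\ne\mathcal M)\to0,\qquad \sup_{\Theta_2(r)}P\{(\widehat{\mathcal M},\widehat{\mathcal I})\ne(\mathcal M,\mathcal I)\}\to0 .$$

*If $d\le\kappa s$, the same conclusions hold for the polynomial-time selector (4).*

Neither selector uses $r$ or $\Sigma$. The next result, a standard Bayesian bound, describes what an oracle can achieve.

**Theorem 3.** *Assume C1–C3 and $r\le1/2$. Let $\alpha_1,\dots,\alpha_p$, where $p=s(s+1)/2$, be the nonzero coefficient functions. Even if $\mathcal M$ and $\Sigma$ are known, every estimator satisfies*

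$$\sup_{\Theta_2(r)}\frac1p\sum_{a=1}^pE\|\widehat\alpha_a-\alpha_a\|^2\ge\frac{(1-n/p)_+}{16\pi^2}.$$

**Corollary 1.** *Assume C1–C4 and fix $r\in(0,1/2]$. There are $c,C>0$, depending only on $r$ and $\kappa$, such that uniformly consistent selection over $\Theta_2(r)$ is possible if $n\ge Cs^{3/2}\sqrt{\log d}$ and impossible if $n\le cs^{3/2}\sqrt{\log d}$. Over $\Theta_1(r)$, it is impossible if $s\ge\sqrt n$.*

In the range $\sqrt n\ll s\ll(n^2/\log d)^{1/3}$, the entire two-way model can therefore be identified, while the oracle's worst-case error per coefficient stays bounded away from zero.

## 4. Examples

### 4.1. Polynomially Growing Dimension

Let $s\asymp n^\gamma$ and $\log d\asymp\log n$. Then $r_n\asymp n^{-a(\gamma)}(\log n)^{2/9}$, with $a(\gamma)$ given in Table 1.

**Table 1.** The selection threshold under two-way hierarchy.

| Range of $\gamma$ | Order of $v$ | $a(\gamma)$ | Values at the endpoints |
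|---|---|---|---|
| $[0,2/5]$ | $1$ | $(4+2\gamma)/9$ | $4/9$ and $8/15$ |
| $[2/5,1/2]$ | $s^{10}/n^4$ | $(20-38\gamma)/9$ | $8/15$ and $1/9$ |
| $[1/2,2/3]$ | $s^2$ | $(4-6\gamma)/9$ | $1/9$ and $0$ |

Additional active predictors help at first, because each predictor acquires more interactions. At $\gamma=2/5$, the threshold is even below $n^{-1/2}$. Beyond that point, the unfitted part of the regression dominates the error variance.

### 4.2. An Autoregressive Design

The simulation design of [2] has a uniform index, standard normal errors and Gaussian predictors with $\Sigma_{jk}=0.5^{|j-k|}$. It satisfies C1 and C2 with $\kappa=3$ in every dimension. Take $d=2s$ and $s\asymp n^{3/5}$. A two-way model then has order $n^{6/5}$ nonzero coefficient functions. Under C3, selector (4) recovers it with probability tending to one, provided their norms exceed $Cn^{-2/45}(\log n)^{2/9}$.

## 5. Conclusions and Future Works

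Under C1–C4, Theorems 1 and 2 determine the selection threshold for two-way hierarchy up to constants. At a fixed signal level, the largest possible number of active predictors has order $(n^2/\log d)^{1/3}$.

The upper bound relies on Gaussian predictors that are independent of the index, and on knowledge of $s$. We have not shown that the lower bound for $\Theta_1(r)$ is sharp. It also remains open whether a polynomial-time method can attain (2) when $d\gg s$.

## Appendix A

Throughout, $n$ is large. Unnumbered constants $c,C>0$ may change from line to line and depend at most on $\kappa$. They are absolute in the lower bounds. We use standard Gaussian norm bounds, Bernstein's inequality, symmetrization and contraction [11], together with three further facts.

**(F1)** Gaussian hypercontractivity: a polynomial $P$ of degree at most two in a Gaussian vector satisfies $(E|P|^k)^{1/k}\le(k-1)(EP^2)^{1/2}$ for $k\ge2$.

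**(F2)** Oliveira [12]: suppose that $Eh^4\le L(Eh^2)^2$ on a function space of dimension $D$. Given $n'\ge C_LD$ i.i.d. observations, with probability at least $1-2e^{-c_Ln'}$, every $h$ in the space has empirical second moment at least $Eh^2/2$.

**(F3)** A special case of Adamczak et al. [13], Theorem 3.3: let $z_1,\dots,z_{n'}\in\mathbb R^D$ be independent and centered, with all unit linear forms of $\psi_1$ norm at most $L$. If $n'=\lfloor c_LD\rfloor$, their Gram matrix is at least $(D/2)I$, except with probability at most

$$Ce^{-c\sqrt{n'}}+2P\Big(\max_i\big||z_i|^2/D-1\big|\ge1/4\Big).$$

For $s\le\sqrt n$, we have $v=1+(s^5/n^2)^2$, and for $s\ge\sqrt n$, we have $v=1+s^2$. Hence

$$s^5\le n^2v\qquad\text{whenever }s\le n^{2/3}. \tag{A1}$$

Also, C2 gives $\lambda_{\max}(\Sigma)\le\kappa$, so that

$$\operatorname{Var}(a^\top X+X^\top BX)\le\kappa|a|^2+2\kappa^2|B|^2. \tag{A2}$$

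The first two lemmas allow bounded random coefficients to play the role of Gaussian noise of variance $v$. Let $\nu_0(x)=\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$.

**Lemma A1.** *Let $\xi=\xi_0+\tau G$, where $\xi_0\sim\nu_0$ and $G\sim N(0,1)$ are independent. Let $\nu$ be its density and $\iota\le\pi^2$ its Fisher information. For $|a|,|b|\le\tau$,*

$$E\frac{\nu(\xi-a)\nu(\xi-b)}{\nu(\xi)^2}\le\exp\{\iota ab+C(a^4+b^4)/\tau^4\}.$$

**Proof.** Convolution does not increase Fisher information, so $\iota\le\pi^2$. Let $h_k(\xi)$ be the conditional expectation, given $\xi$, of the $k$th orthonormal Hermite polynomial of $G$. Then

$$\frac{\nu(\xi-a)}{\nu(\xi)}=E\big[e^{aG/\tau-a^2/(2\tau^2)}\,\big|\,\xi\big]=1+\sum_{k\ge1}\frac{(a/\tau)^k}{\sqrt{k!}}h_k(\xi).$$

For $k\ge1$, we have $Eh_k=0$ and $Eh_k^2\le1$, and $h_k$ has the parity of $k$. Moreover, $h_1/\tau=-\nu'/\nu$. In the expectation of the product of two such series, the terms of total degree at most three therefore sum to $1+\iota ab$. The remaining terms contribute at most $\tau^{-4}\max(a^4,b^4)\sum_{k,l}(k!\,l!)^{-1/2}$. Now use $1+x\le e^x$. □

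Fix a $C^2$ function $\chi$ with $1_{[0,1]}\le\chi\le1_{(-1,2)}$.

**Lemma A2.** *Let $\Sigma=I$ and $s>n^{2/5}$. Put $m_2=\lceil C_4n/s^2\rceil$, with $C_4$ a sufficiently large constant, and $\chi_t(u)=\chi(m_2u-t+1)$. Let $W_0$ have entries $\chi_t(U_i)X_{ij}X_{ik}$, with rows indexed by $i\le n$ and columns by $t\le m_2$ and $j<k<s$. Then $m_2^{-4}W_0W_0^\top\succeq cvI$ with probability tending to one.*

**Proof.** Put $z_i=(X_{ij}X_{ik})_{j<k<s}\in\mathbb R^D$, where $D=\binom{s-1}2$. These vectors are centered and isotropic, and (F1) bounds the $\psi_1$ norms of their unit linear forms. The identity

$$2|z_i|^2=\Big(\sum_{j<s}X_{ij}^2\Big)^2-\sum_{j<s}X_{ij}^4,$$

with Gaussian tail bounds for $\sum_{j<s}X_{ij}^2$ and $\max_{j<s}X_{ij}^2$, gives $P(||z_i|^2/D-1|\ge1/4)\le Ce^{-cs}$.

Since $n/m_2\ge cn^{4/5}$, with probability tending to one each $\chi_t$ is nonzero at no more than $6n/m_2\le6s^2/C_4$ observations. Condition on the indices $U_i$. For large $C_4$, apply (F3) to each of these groups, adding independent copies if necessary. The total failure probability is at most $Cm_2s^2e^{-cs}=o(1)$.

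Let $G_0=(z_i^\top z_l)_{i,l\le n}$ and $D_t=\operatorname{diag}(\chi_t(U_i))$. On the resulting event,

$$W_0W_0^\top=\sum_tD_tG_0D_t\succeq\frac D2\sum_tD_t^2\succeq\frac D2I .$$

Finally, $Dm_2^{-4}\ge c(v-1)\ge cv/2$, because $v\ge2$ here. □

The next three lemmas assume C1–C4 and $r_n\le1$. By (2), this forces $s\le n^{2/3}$. Also, $(sr_n^{-1/2})^9=n^2s^{10}/(v^2\log d)$. This quantity is at most $n^6$ by (A1), and at least $n^{9/5}$ because $v\le2s^2\le s^5$. Consequently,

$$\log d\le ms\le2n^{2/3},\qquad ms\log d=o(n),\qquad \frac{\log d}n\le\eta\le\frac{\sqrt2\,sr_n^2}{v}. \tag{A3}$$

The last inequality uses $(sr_n^2/v)^2=sr_n^{-1/2}\log d/n^2$.

**Lemma A3.** *The constants $c_0,C_1,C_2$ can be chosen so that the following holds with probability tending to one, uniformly over the models. Among sets with $|S|\le\kappa s$, every $S\supset\mathcal M$ is admissible, and every admissible $S$ satisfies*

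$$\sup_uE\big[\{Y-\widehat f_S(X,U)\}^2\mid U=u\big]\le C_2v, \tag{A4}$$

*where the expectation is over a new observation.*

**Proof.** Suppose that $h$ is a combination of the main effects and interactions in $\mathcal M$, with coefficients bounded by $\delta$. Then $|Eh(X)|\le\kappa s\delta$ by C2, and (A2) gives

$$Eh(X)^2\le Cs^2\delta^2. \tag{A5}$$

Take $c_0\le1$. If $m_1=0$, then $v\ge c_0^4s^2$, and (A5) proves the lemma.

Suppose that $m_1\ge1$. Then $s^2\le n$ and

$$s^2m_1^{-4}\le Cc_0^{-4}(s^2n^{-4/5}+s^{10}n^{-4})\le Cc_0^{-4}v.$$

Below, $c_0$ is chosen in terms of $\kappa$ only, so we absorb it into $C$. Let $f_0$ be the regression function with each coefficient replaced by its piecewise linear interpolant. Each interpolation error is at most $m_1^{-2}$. By (A5) and (F1), the second and fourth moments of $Y-f_0$, given $U$, are at most $Cv$ and $Cv^2$.

With probability tending to one, every interval contains at least $N/(2m_1)$ observations. Condition on the interval labels. By Chebyshev's inequality, the mean of $(Y-f_0)^2$ is at most $C_1v$ on every interval, except with probability $Cm_1^2/n=o(1)$. Thus, every $S\supset\mathcal M$ is admissible.

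On one interval, consider the fitting space for $S\cup\mathcal M$. Its dimension is at most $Cs^2$. For $h$ in this space, $E(h^2\mid U=u)$ is a nonnegative quadratic polynomial in $u$, so its supremum is at most an absolute constant times its average. Together with (F1), this verifies the hypothesis of (F2) with an absolute $L$. The required sample size is available if $c_0$ is small.

Since $s\log d\le n^{7/10}$ and $N/m_1\ge cn^{4/5}$, a union bound makes the conclusion of (F2) hold for all sets and intervals. If $S$ is admissible, the empirical second moment of $\widehat f_S-f_0$ on each interval is at most $4C_1v$. Its population second moment there is then at most $8C_1v$. The comparison between supremum and average gives (A4). □

Now condition on part 1. For disjoint $S$ and $A$, put $Z=X_A-E(X_A\mid X_S)=X_A-\Gamma^\top X_S$ and $\widetilde X=(1,X_H^\top)^\top$. Define the array $\theta^0$ by

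$$\theta^0_t=m^{-1/2}\operatorname{Cov}(w,Z\widetilde X^\top\mid U\in I_t),\qquad t\le m.$$

**Lemma A4.** *There is a constant $C_3$ such that, for $|S|\le\kappa s$ and $1\le\ell=|A|\le s$, with probability at least $1-Cd^{-3\ell}$,*

$$\tfrac14|\theta^0|^2-C_3\ell\eta\le T(S,A)\le3|\theta^0|^2+C_3\ell\eta .$$

**Proof.** Put $\omega=3\ell\log d$. By (A3), we have $\omega\le3\ell ms$, $m\omega=o(n)$ and $\omega/n\le3\ell\eta$. Let $\theta$ be the expectation of $\widehat\theta$ given parts 1 and 2.

*Step 1: the unknown covariance.* Except with probability $Ce^{-cn}$, the Gram matrix of $X_S$ in part 2 is at least $cnI$. Given these predictors, $\widehat\Gamma-\Gamma$ is centered Gaussian with covariance at most $(C/n)I$. In particular, its operator norm is at most one, except with probability $Ce^{-cn}$. Moreover,

$$\theta_t-\theta_t^0=-(\widehat\Gamma-\Gamma)^\top Q_t,\qquad Q_t=m^{-1/2}\operatorname{Cov}(w,X_S\widetilde X^\top\mid U\in I_t).$$

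Since $|w|\le1$, (A2) and duality give $\sum_t|Q_t|^2\le C$. Hence, $\theta-\theta^0$ is conditionally Gaussian, and its covariance has trace at most $C\ell/n$ and operator norm at most $C/n$. Except with probability $Ce^{-\omega}$,

$$|\theta-\theta^0|^2\le C(\ell+\omega)/n\le C\ell\eta. \tag{A6}$$

Condition on a realization of part 2 for which these bounds hold. Then $F(X)=\Lambda X_H\widetilde X^\top$ for a fixed matrix $\Lambda$ of bounded operator norm.

*Step 2: fixed directions.* Let $V=(V_t)$ be a fixed array. By (A2) and (F1), for $k\ge2$, each summand $w\langle V,e(U)\otimes\{F(X)-F(X')\}\rangle$ has $k$th absolute moment at most

$$(Ck)^km^{k/2-1}\sum_t|V_t|^k\le(Ck)^km^{k/2-1}|V|^k.$$

Bernstein's inequality gives, except with probability $2e^{-\omega}$,

$$|\langle V,\widehat\theta-\theta\rangle|\le C|V|\big(\sqrt{\omega/n}+\sqrt m\,\omega/n\big)\le C|V|\sqrt{\omega/n}. \tag{A7}$$

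*Step 3: the norm.* Write $\|\cdot\|_\omega=(E|\cdot|^\omega)^{1/\omega}$. Symmetrization and the contraction principle remove the weights $w_i$. The random signs can then be dropped, since $F(X_i)-F(X_i')$ is symmetric and independent of $U_i$. Thus,

$$\|\widehat\theta-\theta\|_\omega\le\frac2N\Big\|\sum_ie(U_i)\otimes\{F(X_i)-F(X_i')\}\Big\|_\omega .$$

The vectors $P_i=(X_i+X_i')_H/\sqrt2$ and $P_i'=(X_i-X_i')_H/\sqrt2$ are independent Gaussians, and

$$F(X_i)-F(X_i')=\Lambda P_i'(\sqrt2,P_i^\top)+\Lambda P_i(0,P_i'^\top).$$

Consider the sum arising from the first term. For each $t$, form the matrix with rows $(\sqrt2,P_i^\top)$ for $U_i\in I_t$, and let $K$ be the largest operator norm of these matrices. Given all $U_i$ and $P_i$, the sum is centered Gaussian, has dimension at most $C\ell ms$, and has covariance at most $CmK^2I$. Since $\omega\le3\ell ms$, its conditional $\omega$-norm is at most $CK\sqrt m\sqrt{\ell ms}$.

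Binomial and Gaussian matrix tail bounds give, for all $y\ge0$,

$$P\{K>C(\sqrt{n/m}+\sqrt s+\sqrt y)\}\le Cme^{-y}.$$

By (A3), $s+\omega+\log m=o(n/m)$, so $\|K\|_\omega\le C\sqrt{n/m}$. The second term is handled by conditioning on $P_i'$ instead. Markov's inequality now gives, except with probability $e^{-\omega}$,

$$|\widehat\theta-\theta|\le C\sqrt{\ell ms/n}. \tag{A8}$$

*Step 4: the statistic.* We have $T-|\theta|^2=\langle\theta,\widehat\theta-\theta\rangle+\langle\widehat\theta,\widehat\theta'-\theta\rangle$. Apply (A7) to both terms, conditioning on $\widehat\theta$ for the second. With (A8), this yields

$$\big|T-|\theta|^2\big|\le C\sqrt{\omega/n}\,\big(|\theta|+\sqrt{\ell ms/n}\big)\le\tfrac12|\theta|^2+C\ell\eta .$$

Combining this with (A6) proves the lemma. □

The last lemma shows that the transformation $\tanh$ preserves a fixed fraction of the signal. It uses Gaussian integration by parts, which has also been applied to estimation in related models [14].

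**Lemma A5.** *If $\mathcal M\subset S$, then $\theta^0=0$. Suppose instead that $A=\mathcal M\setminus S$ is nonempty, (A4) holds, and the model belongs to $\Theta_g(r)$ with $r/r_n$ sufficiently large. Then $|\theta^0|^2\ge c|A|\eta(r/r_n)^2$.*

**Proof.** If $\mathcal M\subset S$, then $w$ is a function of $(X_S,U,\varepsilon)$. The centered vector $Z$ is independent of these variables, so $E(Z\widetilde X^\top\mid X_S,U,\varepsilon)$ is constant. Hence, $\theta^0=0$.

For the second claim, put $R=Y-\widehat f_S(X,U)$. For $j\in A$, the pilot does not involve $X_j$, and therefore

$$g_j:=\frac{\partial R}{\partial X_j}=\beta_j(U)+\sum_{k\in\mathcal M\setminus\{j\}}\phi_{jk}(U)X_k,\qquad \rho_j^2/\kappa\le Eg_j^2\le\kappa\rho_j^2 .$$

Obtain $\bar g_j$ by replacing each coefficient with its average on the intervals $I_t$. For a function $g$ satisfying C3, the Gagliardo–Nirenberg inequality gives $\|g'\|^2\le C(\|g\|\|g''\|+\|g\|^2)\le C\|g\|$. By the Poincaré inequality, averaging changes $g$ by at most $Cm^{-2}\|g\|\le Cr_n\|g\|$ in squared norm. Summing over the $s$ coefficients gives

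$$E(g_j-\bar g_j)^2\le Cr_n\sqrt s\,\rho_j\le C(r_n/r)\rho_j^2 .$$

Given $U$, the variable $g_j$ is Gaussian, so $E(g_j^4\mid U)\le3\{E(g_j^2\mid U)\}^2$. Since $w^2\le|R|/\lambda$, (A4) and the Cauchy–Schwarz inequality give $E(w^2g_j^2)\le Eg_j^2/2$. For large $r/r_n$, it follows that

$$E\{(1-w^2)g_j\bar g_j\}\ge\tfrac12Eg_j^2-\{Eg_j^2\,E(g_j-\bar g_j)^2\}^{1/2}\ge\frac{\rho_j^2}{4\kappa}. \tag{A9}$$

Let $Z^*=\operatorname{Cov}(Z)^{-1}Z=(\Sigma_{HH}^{-1}X_H)_A$. We have $H\supset\mathcal M$, and $\bar g_j$ does not involve $X_j$. Integration by parts in $X_H$ therefore gives

$$E(Z_j^*\bar g_j\mid U)=0,\qquad E(wZ_j^*\bar g_j)=\lambda^{-1}E\{(1-w^2)g_j\bar g_j\}.$$

We can write $\sum_{j\in A}Z_j^*\bar g_j=\langle V,e(U)\otimes Z\widetilde X^\top\rangle$ for a deterministic array with $|V|^2\le\kappa^2\sum_{j\in A}\rho_j^2$. By (A9), $\langle V,\theta^0\rangle\ge(4\kappa\lambda)^{-1}\sum_{j\in A}\rho_j^2$. Thus,

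$$|\theta^0|^2\ge\frac cv\sum_{j\in A}\rho_j^2\ge\frac{c|A|sr^2}v,$$

and (A3) finishes the proof. □

**Proof of Theorem 1.** We use random signs and a truncated second moment, as in nonparametric testing [10,15]. Put $q=s$ in case 1 and $q=1$ in case 2. The classes shrink as $r$ grows, so it suffices to take

$$r=\min\left\{c_*\left(\frac{v^2\log d}{n^2q}\right)^{2/9},\frac12\right\}$$

for a small $c_*\le1$. Let $\Sigma=I$, $\mathcal M_0=\{1,\dots,s-1\}$ and $\mathcal M=\mathcal M_0\cup\{J\}$, where $J$ is uniform on $\{s,\dots,d\}$.

*Step 1: the coefficients involving $J$.* Fix a $C^2$ function $b$ supported in $(0,1)$ with $\|b\|=1$, and let $L=\max(\sup|b|,\sup|b''|)$. If $Lr\le1$, put $m_3=\lfloor(Lr)^{-1/2}\rfloor$ and $b_t(u)=b(m_3u-t+1)$ for $t\le m_3$. Otherwise, put $m_3=1$ and $b_1\equiv1$. In both cases, $m_3\ge cr^{-1/2}$. For any signs $\zeta_t$, the function $r\sum_t\zeta_tb_t$ satisfies C3 and has norm $r$.

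Give $\beta_J$ this form, with independent uniform signs. In case 1, do the same independently for every $\phi_{kJ}$ with $k\in\mathcal M_0$. In case 2, set these interactions to zero. Let $x_i\in\mathbb R^q$ equal $(1,X_{i1},\dots,X_{i,s-1})^\top$ in case 1 and $1$ in case 2. The contribution of $J$ to the response vector is $V\zeta$, where $V_{i,(t,a)}=rb_t(U_i)X_{iJ}x_{ia}$.

Each off-diagonal entry of $VV^\top$ has second moment $r^4q/m_3$. Each diagonal entry has second moment at most $Cr^4q^2$. Hence,

$$v^{-2}E|VV^\top|^2\le C(c_*^{9/2}\log d+\Delta),\qquad\Delta=nq^2r^4/v^2. \tag{A10}$$

If $s\le n^{2/3}$, then (A1) and C4 give

$$\Delta\le n^{-7/9}(q^5/v)^{2/9}(\log d)^{8/9}\le n^{-7/45}.$$

Otherwise, $\Delta\le n/s^2\le s^{-1/2}$. In either case, $\Delta\to0$ and $\Delta(\log s)^4\to0$.

*Step 2: the coefficients within $\mathcal M_0$.* If $s\le n^{2/5}$, set all of them equal to $3/4$. Put $W=I_n$, let $\xi$ be the vector of errors, and put $\varepsilon'=0$. Here $v\le2$.

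If $s>n^{2/5}$, set the main effects equal to $3/4$, and take

$$\phi_{jk}=\frac34+c_1m_2^{-2}\sum_{t\le m_2}\xi_{jkt}\chi_t,\qquad j<k<s.$$

The $\xi_{jkt}$ are independent, with the law in Lemma A1 for $\tau=1/\log s$. There are at most $Cs^3$ of them, so

$$P(\max|\xi_{jkt}|>2)\le Cs^3e^{-(\log s)^2/2}\to0.$$

Outside this event, for a small constant $c_1$, these functions satisfy C3 and take values in $[1/2,1]$. Put $W=c_1m_2^{-2}W_0$, and let $\varepsilon'$ be the vector of errors.

In both ranges, all remaining coefficients are zero, and the prior belongs to the required class with probability tending to one. The response vector is

$$\mathbf Y=\mu+W\xi+V\zeta+\varepsilon',$$

where $\mu$ and $W$ depend only on the indices $U_i$ and the predictors in $\mathcal M_0$. Let $\mathcal A$ be the event that $WW^\top\succeq cvI$ and, when $s>n^{2/5}$, that $\max_i|x_i|^2\le2q$. Lemma A2 and Gaussian tail bounds give $P(\mathcal A)\to1$.

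*Step 3: absorbing the signal into $\xi$.* On $\mathcal A$, define

$$W^+=W^\top(WW^\top)^{-1},\qquad B=W^+V,\qquad\delta=B\zeta.$$

Then $\mathbf Y=\mu+W(\xi+\delta)+\varepsilon'$. Since $0\preceq B^\top B\preceq Cv^{-1}V^\top V$, (A10) gives

$$E\,1_{\mathcal A}|B^\top B\zeta|^2\le C(c_*^{9/2}\log d+\Delta). \tag{A11}$$

When $s>n^{2/5}$, we also need the coordinates of $\delta$ to be small. Write $(V\zeta)_i=X_{iJ}h_i$. On $\mathcal A$, we have $E_\zeta h_i^4\le Cr^4q^2$. Let $y_a^\top$ be row $a$ of $W^+$. Given everything except the variables $X_{iJ}$, the coordinate $\delta_a$ is centered Gaussian with variance $\sum_iy_{ai}^2h_i^2$. Averaging over these variables and over $\zeta$ bounds its fourth moment by $Cr^4q^2|y_a|^4$. Since $\max_a|y_a|^2\le C/v$ and $\sum_a|y_a|^2\le Cn/v$,

$$E\,1_{\mathcal A}\sum_a\delta_a^4\le C\Delta=o(\tau^4). \tag{A12}$$

Let $\mathcal E_J$ be the event that $\mathcal A$ holds, that $|B^\top B\zeta|^2\le\pi^{-4}\log d$, and, when $s>n^{2/5}$, that $\sum_a\delta_a^4\le\tau^4$. It depends only on the design and $\zeta$. For small $c_*$, (A11) and (A12) give $P(\mathcal E_J^c)\le1/4$.

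*Step 4: the second moment.* Let $P_0$ be the law obtained by omitting $V\zeta$, which does not depend on $J$. Let $\mathcal L_\delta(\xi)$ be the likelihood ratio for shifting $\xi$ by $\delta$. For two sign vectors $\zeta,\zeta'$ satisfying $\mathcal E_J$,

$$E_\xi\,\mathcal L_{B\zeta}\mathcal L_{B\zeta'}\le C\exp(\iota\,\zeta'^\top B^\top B\zeta),\qquad 0\le\iota\le\pi^2.$$

For $s>n^{2/5}$, this follows from Lemma A1. For $s\le n^{2/5}$, it is the Gaussian identity with $\iota=1$.

Put $L_J=E_\zeta[1_{\mathcal E_J}\mathcal L_{B\zeta}]$. Drop the restriction on $\zeta'$ in the last bound, and use $\cosh x\le e^{x^2/2}$. This gives

$$E_0L_J^2\le C\,E\big[1_{\mathcal E_J}\exp(\pi^4|B^\top B\zeta|^2/2)\big]\le C\sqrt d .$$

For any selector, let $\mathcal D_j=\{\widehat{\mathcal M}=\mathcal M_0\cup\{j\}\}$. Then

$$P(\mathcal D_j\mid J=j)\le\tfrac14+E_0[L_j1_{\mathcal D_j}]\le\tfrac14+\{C\sqrt d\,P_0(\mathcal D_j)\}^{1/2}.$$

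The events $\mathcal D_j$ are disjoint, and there are at least $d/2$ of them. The average success probability is therefore at most $1/4+Cd^{-1/4}$. The prior leaves the required class with probability $o(1)$, so the theorem follows. □

**Proof of Theorem 2.** Taking $C\ge1$ ensures that $r_n\le1$. Work on the event of Lemma A3. Apply Lemma A4 to all pairs $(\mathcal M,A)$ appearing in (3), and to all pairs $(S,\mathcal M\setminus S)$ with $|S|=s$ and $S\ne\mathcal M$. At most $2d^{2\ell}$ of these pairs have a second set of size $\ell$. The total failure probability is thus at most $C\sum_{\ell\ge1}d^{-\ell}\to0$.

The set $\mathcal M$ is admissible, and it satisfies (3) because $\theta^0=0$. For any other admissible $S$ of size $s$, take $A=\mathcal M\setminus S$. Lemmas A4 and A5 give

$$T(S,A)\ge|A|\eta\{c(r/r_n)^2-C_3\}>C_3|A|\eta$$

when $r/r_n$ is large enough. Hence, $\widehat{\mathcal M}=\mathcal M$. On $\Theta_2(r)$, this also gives $\widehat{\mathcal I}=\mathcal I$.

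If $d\le\kappa s$, apply Lemma A4 to the $d$ pairs $(S_j,\{j\})$ instead. For $j\notin\mathcal M$, the set $S_j$ contains $\mathcal M$, so it is admissible and $T(S_j,\{j\})\le C_3\eta$. For $j\in\mathcal M$, either $S_j$ is not admissible or Lemma A5 gives $T(S_j,\{j\})>C_3\eta$. Thus, $\widetilde{\mathcal M}=\mathcal M$. □

**Proof of Theorem 3.** Take the functions $\alpha_a$ to be independent constants $3/4+\xi_a/4$, with $\xi_a\sim\nu_0$. This prior is supported on $\Theta_2(r)$ and has Fisher information $16\pi^2I_p$. Replacing each estimate by its integral cannot increase the loss.

Let $\mathbf W$ be the $n\times p$ matrix of active main effects and interactions. Given the design, the van Trees inequality [16] bounds the total Bayes risk below by $\operatorname{tr}(\mathbf W^\top\mathbf W+16\pi^2I_p)^{-1}$. Since $\mathbf W$ has rank at most $n$, this trace is at least $(p-n)_+/(16\pi^2)$. □

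**Proof of Corollary 1.** Since $v\le2s^2$, we always have $r_n^{9/2}\le4s^3\log d/n^2$. Theorem 2 gives sufficiency.

If $n\le cs^{3/2}\sqrt{\log d}$ with $c\le1$, then C4 implies $s\ge n^{3/5}$. Hence, $v\ge s^2$ and $r_n^{9/2}\ge c^{-2}$. For small $c$, case 1 of Theorem 1 applies.

Finally, $s\ge\sqrt n$ implies $s^{2/9}r_n\ge(\log d)^{2/9}\to\infty$, so case 2 of Theorem 1 applies. □
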